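\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bU}{\mathbf U}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bV}{\mathbf V}
\newcommand{\bT}{\mathbf T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\ii}{\mathrm i}
\newcommand{\nn}[1]{\|#1\|_{L^2}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\title{Correcting a biased working model: the minimax rate for every bounded spectrum of a Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A working linear model that keeps a fixed number of predictors is biased when the removed predictors have nonzero coefficients and are correlated with the kept ones. We determine how accurately the kept coefficients can be recovered from $n$ observations, without sparsity and without knowing the covariance $\Sigma$ of the removed predictors. The data are Gaussian, $\|\Sigma\|\le1$, the coefficient vectors and noise variances are bounded, and the kept predictors are nondegenerate given the removed ones. Take any spectrum $\lambda$, of any length, and let the eigenvalues of $\Sigma$ be bounded by $\lambda$ after at most $\log n$ of them are discarded. We find the minimax rate up to constants that do not depend on $\lambda$. It is the root $s$ of
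$$\sum_j\frac{\lambda_j^2}{(\lambda_j+s)^2}+\frac1{s^2}=n,$$
truncated at one and divided by an explicit squared logarithm. One quasi-instrumental variable estimate attains this rate for all $\lambda$ at once, and comes with an honest confidence region of the same order. In particular, root-$n$ estimation is possible in these classes if and only if $\sum_{j>(1-\epsilon)n}\lambda_j^2$ stays bounded for some $\epsilon>0$.
\end{abstract}

\section{Introduction}

Suppose that the $p$ predictors of a linear model have been divided into $q$ kept predictors $Z$ and $N=p-q$ removed predictors $U$. The full model is
\begin{equation}\label{full}
Y=\theta^\top Z+\gamma^\top U+\varepsilon ,
\end{equation}
and the working model is
\begin{equation}\label{work}
Y=\theta^\top Z+\eta,\qquad \eta=\gamma^\top U+\varepsilon .
\end{equation}
We regard the division as given, and $q$ as fixed. The number $N$ is arbitrary. If $\gamma\ne0$ and $U$ is correlated with $Z$, then in general $E(\eta|Z)\neq0$, and least squares in (\ref{work}) does not estimate $\theta$.

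Lin, Zhu and Gai (2014) proposed to repair (\ref{work}) with a quasi-instrumental variable built from the removed predictors. Their aim was root-$n$ inference for $\theta$ when $\gamma$ is not sparse and $p$ is as large as $\exp(n^c)$. Their construction needs a certain cross-covariance matrix to have deficient rank. It leaves a basic question open. For a given dependence structure among the removed predictors, how much of the bias can any method correct?

For sparse $\gamma$ there is a well developed theory (Zhang and Zhang 2014; van de Geer {\it et al.} 2014; Cai and Guo 2017). For dense $\gamma$, root-$n$ inference is possible if the design covariance is known or its inverse has a sparse enough row (Bradic, Fan and Zhu 2022). Armstrong, Koles\'ar and Kwon (2020) obtained near-optimal intervals under a norm bound on $\gamma$, with coverage required conditionally on the design. For an unknown and unstructured covariance, Eldan (2011) and Verzelen and Gassiat (2018) proved impossibility results for related functionals, while Kong and Valiant (2018) and Chen, Liu and Mukherjee (2024) constructed estimates by polynomial approximation. The closest work is that of Lu (2026). It gives the minimax rate for a coefficient when $p/n$ stays in a compact subset of $(1,\infty)$ and the eigenvalues lie in a fixed interval away from zero. That rate depends on the design through the dimension and the condition number. It does not cover decaying or multi-scale spectra, $p$ close to $n$, or $p$ of larger order than $n$.

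We answer the question for Gaussian designs with an arbitrary bounded spectrum. Let $1\ge\lambda_1\ge\dots\ge\lambda_N\ge0$ and put
\begin{equation}\label{d}
d(u)=n-\sum_{j=1}^N\frac{\lambda_j^2}{(\lambda_j+u)^2},\qquad u>0 .
\end{equation}
Let $s$ be the unique positive root of $d(s)=s^{-2}$, and write $\bar s=s\wedge1$ and $D=d(2s)$. Define
\begin{equation}\label{rate}
\rho_n(\lambda)=\bar s\,\Big\{1+\frac{\log(\bar s^2D)}{\log(e+s)}\Big\}^{-2}.
\end{equation}
Under the boundedness conditions of Section~2, $\rho_n(\lambda)$ is the minimax rate for $\theta$ when the spectrum of $\Sigma=\mathrm{Cov}(U)$ is bounded by $\lambda$, apart from $\log n$ eigenvalues. Three features of the result are worth noting.
\begin{itemize}
\item The constants are uniform in $N$ and $\lambda$. No limit of $N/n$, eigengap or regularity of the spectrum is assumed, and no logarithmic factor is lost.
\item The estimate does not use $\lambda$. It reports its own error bound, which is valid for every $\Sigma$ with $\|\Sigma\|\le1$.
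\item The lower bound holds even when $\Sigma$ is known to be a rotation of $\diag(\lambda)$ plus a matrix of rank at most $\log n$.
\end{itemize}

Several ingredients are borrowed. The sum in (\ref{d}) is familiar from ridge regression (see Cheng and Montanari 2024). Ridge residuals serve as instruments in Armstrong {\it et al.} (2020), and negative ridge penalties are studied by Tsigler and Bartlett (2023). Lu (2026) calibrates resolvents by their trace and then combines them; the calibration is also the barrier of Batson, Spielman and Srivastava (2012). Lower bounds by moment matching go back at least to Lepski, Nemirovski and Spokoiny (1999), and were used for unknown covariances by Verzelen and Gassiat (2018). Two tools are developed here to handle arbitrary spectra. One is a resolvent approximation whose validity can be checked from the data (Lemma~2.1). The other is a randomized interpolation formula that hides a few eigen-directions among all the others (Lemma~A5).

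Section~2 defines the model classes and the quasi-instrumental variable. Section~3 gives the estimate and its rate. Section~4 contains the lower bound and the resulting criteria for root-$n$ consistency and for consistency. Section~5 evaluates the rate for several spectra. All proofs are in the Supplement at the end of the paper.

\section{Model classes and remodeling}

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\lambda_j(\Sigma)$ is the $j$-th largest eigenvalue of $\Sigma$. The letters $c,C$ denote positive absolute constants and $C_q$ a constant depending only on $q$; their values may change. {\it All statements are for $n\ge n_0$, where $n_0$ is an absolute constant.}

\subsection{Model classes}

We observe $n$ independent copies of $(Y,Z,U)$ from (\ref{full}), stacked as the rows of $\mathbf Y,\bZ,\bU$. The following conditions are assumed.
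\begin{itemize}
\item[\it C1.] $Z=\Pi^\top U+\nu$, where $U\sim N(0,\Sigma)$, $\nu\sim N(0,\Gamma)$ and $\varepsilon\sim N(0,\sigma^2)$ are independent.
\item[\it C2.] Each of $\|\Sigma\|,\|\Pi\|,\|\theta\|,\|\gamma\|$ is at most one, $\frac12I_q\preceq\Gamma\preceq2I_q$, and $\sigma^2\le2$.
\end{itemize}
All parameters are unknown. Let $\cP$ be the set of laws satisfying {\it C1} and {\it C2}. For a spectrum $\lambda$ as in Section~1 and $r_n=\lfloor\log n\rfloor$, let $\cP(\lambda)$ be the subset of $\cP$ on which
$$\lambda_{j+r_n}(\Sigma)\le\lambda_j,\qquad 1\le j\le N-r_n .$$
Let $\cP_0(\lambda)$ be the subset of $\cP$ on which $\Sigma-O\diag(\lambda)O^\top$ has rank at most $r_n$ for some orthogonal $O$. By Weyl's inequality, $\cP_0(\lambda)\subset\cP(\lambda)$.

Some freedom in the eigenvalues is needed for the covariance to be unknown at all. If $\lambda_j\equiv1$, the only matrix with spectrum exactly $\lambda$ is the identity.

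\subsection{Remodeling}

We look for an $n\times q$ matrix $\bV$ with $\bV^\top\boldsymbol\eta\approx0$ and $\bV^\top\bZ\approx\Gamma$, where $\boldsymbol\eta=\mathbf Y-\bZ\theta$. We take $\bV=W\bZ$, with $W$ a function of $K=\bU\bU^\top$ that has trace one. It is built in two steps.

{\it 1). Calibrated ridge weights.} Let $\kappa_1\le\dots\le\kappa_n$ be the eigenvalues of $K$. For each $u>0$ there is a unique $z_u<\kappa_1$ with $\tr(K-z_uI)^{-1}=1/u$. Put
$$W_u=u(K-z_uI)^{-1}.$$
This matrix is positive definite with trace one, so $\|W_u\|_F^2\le\|W_u\|$. The ridge penalty $-z_u$ may be negative. Since $1/\|W_u\|=\sum_i(\kappa_1-z_u)/(\kappa_i-z_u)$, the norm $\|W_u\|$ is nonincreasing in $u$.

Let $o_1,\dots,o_N$ be orthonormal eigenvectors of $\Sigma$, in the order of the eigenvalues. Write $x_j=\bU o_j$ and $\phi_u(t)=ut/(u+t)$.

\head{Lemma 2.1} {\it Assume C1 and fix $j,k$. With probability at least $1-n^{-4}$, for all $u>0$ such that $\|W_u\|\le n^{-3/5}$,
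$$\big|x_j^\top W_ux_k-1\{j=k\}\,\phi_u(\lambda_j(\Sigma))\big|\le C(u\wedge1)n^{-1/4}.$$}

Thus a direction of variance $t$, which contributes a multiple of $t$ to the bias of the working model, contributes the same multiple of $\phi_u(t)\le u$ after weighting. The price is a stochastic error of order at most $\|W_u\|^{1/2}$.

{\it 2). Extrapolation.} The bias can be reduced further by combining several values of $u$. For an integer $r\ge1$ and $1\le l\le r$, put
$$u_l=\frac{2ru}{r+l}\in[u,2u],\qquad a_l=\sqrt{1+1/u_l},\qquad
c_l=\frac{a_l^2}{(a_1+\dots+a_r)^2}\prod_{k\ne l}\frac{a_l+a_k}{a_l-a_k},$$
and define
$$W_{u,r}=\sum_{l=1}^rc_lW_{u_l},\qquad A(u,r)=\{44(1+u)\}^{r-1}.$$
The weights come from a rational analogue of the Chebyshev polynomial (see Borwein and Erd\'elyi 1995).

\head{Lemma 2.2} {\it We have $\sum_lc_l=1$, $\sum_l|c_l|\le A(u,r)$, and
$$0\le\sum_{l=1}^rc_l\phi_{u_l}(t)\le\frac{2(u\wedge1)}{r^2},\qquad 0\le t\le1 .$$}

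\section{Estimation and convergence rate}

\subsection{Estimation}

The two lemmas suggest the observable error bound
\begin{equation}\label{obs}
\hat\rho(u,r)=\frac{u\wedge1}{r^2}+A(u,r)\big\{\|W_u\|^{1/2}+(u\wedge1)n^{-1/4}\big\}.
\end{equation}
The procedure has three steps.
\begin{itemize}
\item[\it S1.] Diagonalize $K$. Call $(u,r)$ admissible if $u\in[1/n,n]$ is an integer power of two, $\|W_u\|\le n^{-3/5}$, and $1\le r\le n$.
\item[\it S2.] If no admissible pair has $\hat\rho(u,r)\le1$, set $\hat\theta=0$ and $\hat\rho=1$, and stop. Otherwise let $(\hat u,\hat r)$ minimize (\ref{obs}) over admissible pairs, and let $\hat\rho$ be the minimum.
\item[\it S3.] Form the quasi-instrumental variable $\bV=W_{\hat u,\hat r}\bZ$. Let $\hat\theta$ minimize $\|\bV^\top(\mathbf Y-\bZ\vartheta)\|$ over $\|\vartheta\|\le1$.
\end{itemize}
Ties are broken by any fixed measurable rule.

\subsection{Convergence rate and confidence region}

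\head{Theorem 3.1} {\it Let $N\ge1$ be arbitrary.
\begin{itemize}
\item[(1)] For every law in $\cP$, $E(\|\hat\theta-\theta\|^2/\hat\rho^2)\le C_q$.
\item[(2)] For every $\lambda$ and every law in $\cP(\lambda)$,
$$P\{\hat\rho>C\rho_n(\lambda)\}\le n^{-2}\quad\mbox{and}\quad E\|\hat\theta-\theta\|^2\le C_q\,\rho_n(\lambda)^2 .$$
\end{itemize}}

\head{Remark 3.1.} By part (1), the ball with center $\hat\theta$ and radius $(C_q/\alpha)^{1/2}\hat\rho$ has coverage at least $1-\alpha$ on all of $\cP$. By part (2), its radius is at most of order $\rho_n$ evaluated at the true spectrum. Since $\hat\rho$ depends only on the eigenvalues of $K$, the attainable accuracy can be assessed before the response is seen. We have not tried to make $C_q$ small or explicit.

\section{Optimality of the rate}

\subsection{Lower bound}

\head{Theorem 4.1} {\it For all $q,N\ge1$, every spectrum $1\ge\lambda_1\ge\dots\ge\lambda_N\ge0$ and every estimate $\tilde\theta_1$ of the first component of $\theta$,
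$$\sup_{P\in\cP_0(\lambda)}P\{|\tilde\theta_1-\theta_1|\ge c\rho_n(\lambda)\}\ge\frac14 .$$
Every interval for $\theta_1$ with coverage at least $0.9$ on $\cP_0(\lambda)$ has expected length at least $c\rho_n(\lambda)$ under some law in $\cP_0(\lambda)$.}

\head{Remark 4.1.} Two obstructions are involved. First, the removed predictors use up all but about $D$ degrees of freedom, which forces an error of order $D^{-1/2}$. This settles the case of bounded $\bar s^2D$. Second, when $\bar s^2D$ is large, directions of variance below a small multiple of $s$ are hidden among the others. The data then reveal only the first few moments of the confounding carried by these directions. Matching those moments gives the squared logarithm.

\subsection{Root-$n$ consistency and consistency}

Let $R_n(\lambda)=\inf_{\tilde\theta}\sup_P(E\|\tilde\theta-\theta\|^2)^{1/2}$, where the supremum is over $\cP_0(\lambda)$, $\cP(\lambda)$, or any class between them.

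\head{Corollary 4.1} {\it We have $c\rho_n(\lambda)\le R_n(\lambda)\le C_q\rho_n(\lambda)$. If $q$ is fixed and $N,\lambda$ depend on $n$ in any way, then as $n\to\infty$:
\begin{itemize}
\item[(1)] $R_n(\lambda)=O(n^{-1/2})$ if and only if $\sum_{j>(1-\epsilon)n}\lambda_j^2=O(1)$ for some fixed $\epsilon\in(0,1)$;
\item[(2)] $R_n(\lambda)\to0$ if and only if $\sum_j\lambda_j^2\le n^{1+o(1)}$.
\end{itemize}}

\head{Remark 4.2.} Condition (1) says that $\diag(\lambda)$ is within bounded Frobenius distance of a matrix of rank at most $(1-\epsilon)n$. It bounds neither the dimension nor the trace. Its necessity shows that elliptical symmetry of the predictors cannot by itself give root-$n$ bias correction.

Our classes impose no lower bound on the eigenvalues of $\Sigma$, and the proof of Theorem~4.1 uses a few small ones. A known lower bound can lead to a faster rate, as in Lu (2026). Neither result contains the other.

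\section{Examples}

We evaluate (\ref{rate}) for three families of spectra.

\head{Example 1.} Let $\lambda_j\equiv1$, so that $\cP(\lambda)=\cP$. Here $d(u)=n-N/(1+u)^2$, which gives the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{c|ccc}
\hline\hline
range of $N$&$s$&$D$&$\rho_n(\lambda)$\\\hline
$N\le n-n^{2/3}$&$(n-N)^{-1/2}$&$n-N$&$(n-N)^{-1/2}$\\
$|N-n|\le n^{2/3}$&$n^{-1/3}$&$n^{2/3}$&$n^{-1/3}$\\
$n+n^{2/3}\le N\le2n$&$(N-n)/n$&$N-n$&$\dfrac{N-n}{n\log^2\{e(N-n)^3/n^2\}}$\\
$N\ge2n$&$(N/n)^{1/2}$&$n$&$\{\log(N/n)/\log N\}^2$\\
\hline\hline
\end{tabular}
\end{center}

\head{Example 2.} Let $\lambda_j=j^{-a}$ with $a>0$ fixed. If $a>1/2$, the rate is $n^{-1/2}$ for every $N$, although the trace is unbounded when $a\le1$.

Let $a<1/2$. For $N=n$ we have $d(u)\asymp un^{1+a}$ when $u\le n^{-a}$, so the rate is $n^{-(1+a)/3}$. For $2n\le N\le n^{1/(1-2a)}$ we have $s^2\asymp N^{1-2a}/n$ and $D\asymp n$, so the rate is
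$$\frac{N^{1/2-a}}{\sqrt n\,\log^2n}.$$
Finally let $a=1/2$ and $N=\lfloor\exp(n^b)\rfloor$ with $0<b<1$, the range of dimensions considered by Lin, Zhu and Gai (2014). Then $s^2\asymp n^{b-1}$ and $D\asymp n$, and the rate is $n^{(b-1)/2}/\log^2n$.

\head{Example 3.} Let $k\le n$ eigenvalues equal one. Let all the others be at most $n^{-1/2}$, with sum of squares $h^2\le n$. Then $s=O(1)$ and $D\asymp n-k+ns\asymp(1+h^2)/s^2$. Hence
$$\rho_n(\lambda)\asymp\frac1{\log^2(e+h)}\min\Big\{\frac{1+h}{\sqrt{n-k}},\ \Big(\frac{1+h^2}n\Big)^{1/3}\Big\}.$$
The weak directions matter only through $h$, however many there are.

\appendix
\section{Supplement: proofs of the theorems}

Write $H=\bar s\sqrt D$. We first record some properties of $d$, which is nondecreasing and concave.

\head{Lemma A1} {\it
\begin{itemize}
\item[(a)] $s\ge n^{-1/2}$, $1\le H^2\le n$ and $(n/3)^{2/3}\le D\le n$.
\item[(b)] $\sum_j\lambda_j^2/(\lambda_j+s)^3\le4D/s$.
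\item[(c)] $d(u)\le D\max(1,u/s)$ for all $u>0$. If $H^2\ge6$, then $d(s/2)\le-D/4$.
\end{itemize}}

\noindent{\it Proof.} Clearly $s^{-2}=d(s)\le D\le n$. Since $\lambda_j\le1$, passing from $s$ to $2s$ multiplies each term of the sum in (\ref{d}) by at most $(1+s)/(1+2s)$. Hence $D\ge ns/(1+2s)\ge n\bar s/3$. Thus $D\ge\bar s^{-2}$ whether or not $s\le1$, and $D^3\ge(n/3)^2$. This proves (a). Part (b) follows from
$$D\ge d(2s)-d(s)\ge s\,d'(2s)=2s\sum_j\frac{\lambda_j^2}{(\lambda_j+2s)^3}.$$
The same display bounds the slope of $d$ beyond $2s$ by $D/s$, which gives the first claim of (c). By concavity, $d(s)-d(s/2)\ge\{D-d(s)\}/2$. If $H^2\ge6$, then $d(s)\le D/6$, and the second claim follows. \done

\subsection{The upper bound}

In this subsection write $\sigma_j=\lambda_j(\Sigma)$ and $x_j=\sqrt{\sigma_j}\,g_j$, with $g_j$ independent $N(0,I_n)$. Then $K=\sum_jx_jx_j^\top$.

\head{Proof of Lemma 2.1.} We treat the $2\times2$ block of two distinct indices $j,k$, appending a zero eigenvalue if $N=1$. Put $\Xi=(g_j,g_k)$, $\Lambda=\diag(\sigma_j,\sigma_k)$, $X=\Xi\Lambda^{1/2}$ and $K'=K-XX^\top$. Let $\kappa_1'\le\dots\le\kappa_n'$ be the eigenvalues of $K'$, with orthonormal eigenvectors $v_i$. As $K'$ is independent of $\Xi$, the vectors $\zeta_i=\Xi^\top v_i$ are independent $N(0,I_2)$. By Bernstein's inequality, with probability at least $1-Cn\exp(-cn^{1/10})\ge1-n^{-4}$,
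\begin{equation}\label{partial}
\Big\|\sum_{i\le m}(\zeta_i\zeta_i^\top-I_2)\Big\|\le n^{-1/4}(m+n^{3/5}),\qquad1\le m\le n .
\end{equation}
We work on this event. In particular $\|\zeta_1\|^2+\|\zeta_2\|^2\le Cn^{7/20}$.

Let $\|W_u\|\le n^{-3/5}$, and put $z=z_u$ and $w_i=u/(\kappa_i-z)$. By interlacing, for $i\ge3$ the numbers $w_i'=u/(\kappa_i'-z)$ satisfy $w_i\le w_i'\le w_{i-2}$. They are nonincreasing, at most $n^{-3/5}$, and their sum lies in $[1-2n^{-3/5},1]$. Summation by parts with (\ref{partial}) gives
$$\|B-I_2\|\le Cn^{-1/4},\qquad B=\sum_{i\ge3}w_i'\zeta_i\zeta_i^\top .$$

To control the two remaining eigenvalues, take $y=v_1-\sum_{i\ge3}w_i'(\zeta_i^\top B^{-1}\zeta_1)v_i$. Then $\Xi^\top y=0$ and $\|y\|\ge1$, so
$$un^{3/5}\le\kappa_1-z\le y^\top(K-zI)y=y^\top(K'-zI)y=\kappa_1'-z+u\,\zeta_1^\top B^{-1}\zeta_1 .$$
Hence $\kappa_1'-z\ge un^{3/5}/2$. So $K'-zI$ is positive definite, and $u\,\Xi^\top(K'-zI)^{-1}\Xi$ differs from $B$ by at most $Cn^{-1/4}$. With $\epsilon=Cn^{-1/4}$, the matrix $Q=uX^\top(K'-zI)^{-1}X$ therefore satisfies $(1-\epsilon)\Lambda\preceq Q\preceq(1+\epsilon)\Lambda$.

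The Woodbury formula gives $X^\top W_uX=\phi_u(Q)$. The function $\phi_u$ is operator monotone and concave, with $\phi_u(0)=0$. Thus
$$(1-\epsilon)\phi_u(\Lambda)\preceq X^\top W_uX\preceq(1+\epsilon)\phi_u(\Lambda).$$
Under the standing bound $\|\Sigma\|\le1$ of {\it C2} we have $\|\phi_u(\Lambda)\|\le u\wedge1$, and the lemma follows. \done

\head{Proof of Lemma 2.2.} For $0\le t<1$ put $x=t/(1-t)$, so that $\phi_{u_l}(t)=x/(1+a_l^2x)$. We have
$$\sin^2\Big(\sum_l\arctan(a_l\sqrt x)\Big)=-\frac{\{\prod_l(1+\ii a_l\sqrt x)-\prod_l(1-\ii a_l\sqrt x)\}^2}{4\prod_l(1+a_l^2x)} .$$
The numerator is a polynomial in $x$ of degree at most $r$ that vanishes at zero. Taking partial fractions at the simple poles $x=-a_l^{-2}$ shows that this function equals $(\sum_ka_k)^2\sum_lc_lx/(1+a_l^2x)$. Dividing by $x$ and letting $x\to0$ gives $\sum_lc_l=1$. Also
$$0\le\sum_lc_l\phi_{u_l}(t)\le\Big(\sum_ka_k\Big)^{-2}\le\frac1{r^2\{1+1/(2u)\}}\le\frac{2(u\wedge1)}{r^2},$$
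and the case $t=1$ follows by continuity. Finally, $(a_l+a_k)^2\le4(1+1/u)$ and $|a_l^2-a_k^2|=|l-k|/(2ru)$. Hence
$$\sum_l|c_l|\le\sum_l\frac{\{8r(1+u)\}^{r-1}}{(l-1)!\,(r-l)!}=\frac{\{16r(1+u)\}^{r-1}}{(r-1)!}\le\{16e(1+u)\}^{r-1},$$
which is at most $A(u,r)$. \done

\medskip
The next lemma links the observable norm $\|W_u\|$ to the spectrum. Let $d_\Sigma$ be the function (\ref{d}) formed with the $\sigma_j$.

\head{Lemma A2} {\it If $t>0$ and $d_\Sigma(t)\ge n^{3/5}$, then $\|W_{12t}\|\le4/d_\Sigma(t)$ with probability at least $1-n^{-2}$.}

\medskip\noindent{\it Proof.} Let $k=\#\{j:\sigma_j>t\}$. Since $d_\Sigma(t)>0$, we have $k\le4n$. Write $K=K_1+K_2$, where $K_1$ contains the terms with $j\le k$. Put
$$M=n-\sum_{j\le k}\frac{\sigma_j}{\sigma_j+3t},\qquad y=3tM,\qquad\mu=\sum_{j>k}\sigma_j,\qquad z^*=t\Big(\sum_j\frac{\sigma_j}{\sigma_j+t}-n\Big).$$
For $\sigma_j>t$ we have $\sigma_j/(\sigma_j+3t)\le\sigma_j^2/(\sigma_j+t)^2$. Therefore
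\begin{equation}\label{M}
M\ge d_\Sigma(t)+\sum_{j>k}\frac{\sigma_j^2}{(\sigma_j+t)^2},\qquad\sum_{j>k}\sigma_j^2\le4t^2M .
\end{equation}
It follows that $\mu-z^*\le y$, because
$$\frac{\mu-z^*}t=d_\Sigma(t)-\sum_j\frac{t\sigma_j}{(\sigma_j+t)^2}+\sum_{j>k}\frac{\sigma_j}t\le d_\Sigma(t)+3\sum_{j>k}\frac{\sigma_j^2}{(\sigma_j+t)^2}\le3M .$$
We show that each of the next three statements fails with probability at most $Cn\exp(-cM^2/n)$. Note that $M^2/n\ge n^{1/5}$.

(i) {\it $\kappa_1\ge z^*-y/2$.} We may assume that the right side is positive. We use Gordon's (1988) inequality in the form given by Thrampoulidis, Oymak and Hassibi (2015). For compact sets $S_1,S_2$, a standard Gaussian matrix $G$, and independent standard Gaussian vectors $g,h$, it states that
$$P\Big(\min_{x\in S_1}\max_{v\in S_2}v^\top Gx<a\Big)\le2P\Big(\min_{x\in S_1}\max_{v\in S_2}\{\|x\|h^\top v+\|v\|g^\top x\}\le a\Big).$$
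Let $S_1$ be the unit sphere of $\mathbb R^n$ and $S_2$ the image of the unit ball under $\diag(\sqrt{\sigma_j})$. The first min-max is then distributed as $\sqrt{\kappa_1}$. Put $B_m=\sum_jh_j^2\sigma_j^m/(\sigma_j+t)^m$ for $m=1,2$. When $B_1>\|g\|^2$, the choice $v_j=\{t/(B_1-B_2)\}^{1/2}\sigma_jh_j/(\sigma_j+t)$ lies in $S_2$, and shows that the second min-max is at least
$$\Big(\frac t{B_1-B_2}\Big)^{1/2}\big(B_1-\|g\|\sqrt{B_2}\big)\ge\{t(B_1-\|g\|^2)\}^{1/2}.$$
The variable $B_1-\|g\|^2$ has mean $z^*/t$. It is a combination of independent $\chi_1^2$ variables whose coefficients are at most one in absolute value and have sum of squares at most $2n$. Bernstein's inequality gives (i).

(ii) {\it In an eigenbasis of $K_1$, all diagonal entries of $K_2$ are at most $\mu+y/2$.} Each entry is distributed as $\sum_{j>k}\sigma_jh_j^2$, with $\sigma_j\le t$. Apply Bernstein's inequality and (\ref{M}).

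(iii) {\it $m:=\tr(K_1+yI)^{-1}\ge1/(4t)$.} Deleting one term from $K_1$ increases $m$ by at most $1/y$. Put $\bar m=Em+1/y$ and $Q_j=x_j^\top(K_1-x_jx_j^\top+yI)^{-1}x_j$, so that $EQ_j\le\sigma_j\bar m$. The Sherman--Morrison formula gives $n=ym+\sum_{j\le k}Q_j/(1+Q_j)$. By Jensen's inequality,
$$n\le y\bar m+\sum_{j\le k}\frac{\sigma_j\bar m}{1+\sigma_j\bar m}.$$
The right side increases in $\bar m$ and equals $n$ at $1/(3t)$. Hence $Em\ge(1-1/M)/(3t)\ge7/(24t)$. The bounded differences inequality, with $k\le4n$ differences of size $1/y$, gives (iii).

When (i)--(iii) hold, the diagonal entries of $K-(\kappa_1-y)I$ in the eigenbasis of $K_1$ are at most those of $K_1+3yI$. A positive definite matrix $B$ satisfies $\tr B^{-1}\ge\sum_i1/B_{ii}$. So
$$\tr\{K-(\kappa_1-y)I\}^{-1}\ge\tr(K_1+3yI)^{-1}\ge\frac m3\ge\frac1{12t}.$$
Thus $z_{12t}\le\kappa_1-y$, and $\|W_{12t}\|\le12t/y=4/M\le4/d_\Sigma(t)$. \done

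\head{Proof of Theorem 3.1.} (1) If the procedure stops in {\it S2}, then $\|\hat\theta-\theta\|\le\hat\rho$. All expectations in this part are restricted to the complementary event. That event, $\hat\rho$ and $W=W_{\hat u,\hat r}$ are functions of $K$.

By Lemma~2.2 and the monotonicity of $\|W_u\|$, we have $\tr W=1$ and $\|W\|_F\le\hat\rho$. Lemma~2.1 holds for all admissible $u$ at once, so it applies to the selected nodes $u_l$. Outside an event of probability $2n^{-4}$, the two lemmas give
$$|x_j^\top Wx_k|\le C\hat\rho,\qquad\|Wx_j\|\le\sum_l|c_l|\,\|W_{u_l}\|^{1/2}(x_j^\top W_{u_l}x_j)^{1/2}\le C\hat\rho .$$
On the exceptional event use $\|W\|\le\hat\rho$, $E\|x_j\|^8\le Cn^4$ and the Cauchy--Schwarz inequality. For all $j,k$ we obtain
\begin{equation}\label{entries}
E\{(x_j^\top Wx_k)^2/\hat\rho^2\}\le C,\qquad E\{\|Wx_j\|^2/\hat\rho^2\}\le C .
\end{equation}

Changing the sign of one $x_j$ preserves both $K$ and the joint law. Hence the variables $x_j^\top Wx_k/\hat\rho$ with $j<k$ are orthogonal in $L^2$, and so are the vectors $Wx_j/\hat\rho$. Expand fixed vectors $a,b$ of norm at most one in the basis $(o_j)$. Using (\ref{entries}), with Minkowski's inequality for the terms $j=k$, we get
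$$E\{(a^\top\bU^\top W\bU b)^2/\hat\rho^2\}\le C,\qquad E\{\|W\bU b\|^2/\hat\rho^2\}\le C .$$

Each entry of $\bV^\top\bZ$ or $\bV^\top\boldsymbol\eta$ has the form $(\bU a+e)^\top W(\bU b+e')$. Here $\|a\|,\|b\|\le1$, and the pairs $(e_i,e_i')$ are independent centered Gaussian with variances at most two, independent of $\bU$. Given $\bU$, the term $e^\top We'$ has mean $Ee_1e_1'$ and variance at most $C\|W\|_F^2$. The two cross terms have mean zero and variances at most $2\|W\bU a\|^2$ and $2\|W\bU b\|^2$. Therefore
$$E\{(\|\bV^\top\bZ-\Gamma\|^2+\|\bV^\top\boldsymbol\eta\|^2)/\hat\rho^2\}\le C_q .$$
By the definition of $\hat\theta$, $\|\bV^\top\bZ(\hat\theta-\theta)\|\le2\|\bV^\top\boldsymbol\eta\|$. Since $\|\hat\theta-\theta\|\le2$,
$$\tfrac12\|\hat\theta-\theta\|\le\|\Gamma(\hat\theta-\theta)\|\le2\|\bV^\top\boldsymbol\eta\|+2\|\bV^\top\bZ-\Gamma\| .$$
This proves (1).

(2) If $48s>n$, then $\rho_n(\lambda)\ge c$, and $\hat\rho\le1$ suffices. Otherwise take a power of two $u\in[24s,48s]$. On $\cP(\lambda)$ we have $d_\Sigma(2s)\ge D-r_n\ge D/2\ge n^{3/5}$ by Lemma~A1(a). By Lemma~A2, with probability at least $1-n^{-2}$,
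$$\|W_u\|\le8/D\le n^{-3/5}.$$
Take $r=1+\lfloor\log H/[4\log\{44(1+u)\}]\rfloor$. Then $(u,r)$ is admissible, $(u\wedge1)/r^2\le C\rho_n(\lambda)$ and $A(u,r)\le H^{1/4}$. Also $D^{-1/2}=\bar s/H$ and $n^{-1/4}\le H^{-1/2}$. The second term of (\ref{obs}) is therefore at most
$$C\bar sH^{-1/4}\le C\bar s(1+\log H^2)^{-2}\le C\rho_n(\lambda).$$
This proves the first claim. With (1), it gives $E\|\hat\theta-\theta\|^2\le C_q\rho_n(\lambda)^2+4n^{-2}$, and $\rho_n(\lambda)\ge1/n$ by Lemma~A1(a). \done

\subsection{The lower bound}

We first reduce the problem to one about a residual variance. Let
$$T=b^\top U+\sqrt v\,e,\qquad\|b\|\le1,\quad1\le v\le2,$$
where $e,T',Z_2,\dots,Z_q$ are independent $N(0,1)$ and independent of $U$. Put $Z_1=(T+T')/\sqrt2$ and $Y=(T-T')/\sqrt2$. If $\|\Sigma\|\le1$, this law satisfies {\it C1} and {\it C2}, with
$$\theta_1=\frac{v-1}{v+1},\qquad\gamma=\frac{(1-\theta_1)b}{\sqrt2},\qquad\Gamma_{11}=\frac{v+1}2,\qquad\sigma^2=\frac{2v}{v+1}.$$
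Call $\delta\in(0,1]$ {\it undetectable} if there are two priors on $(\Sigma,b)$, with $\Sigma$ as in $\cP_0(\lambda)$ and $\|b\|\le1$, that have the following property. The law of $(\bU,\bT)$ under the first prior with $v=1+\delta$, and its law under the second with $v=1$, are within total variation distance $1/2$.

The two corresponding values of $\theta_1$ differ by at least $\delta/3$. By Le Cam's argument, every estimate then errs by at least $\delta/6$ with probability at least $1/4$ under one of the mixtures. An interval with coverage $0.9$ contains both values with probability at least $0.3$ under either mixture. So Theorem~4.1 follows once we find an undetectable $\delta\ge c\rho_n(\lambda)$.

The first construction uses a prior whose posterior, given the design, is the $g$-prior of Zellner (1986).

\head{Lemma A3} {\it The value $\delta=cD^{-1/2}$ is undetectable if $c$ is a small absolute constant.}

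\medskip\noindent{\it Proof.} Let $k_0=\#\{j:\lambda_j>s\}$. Lemma~A1(b) gives
$$\sum_{j\le k_0}\frac s{\lambda_j}\le32D,\qquad\sum_{j>k_0}\frac{\lambda_j^2}{(\lambda_j+s)^2}\le8D .$$
Since $d(s)\le D$, the second bound implies $n-k_0\le9D$. Put $k=\min(k_0,n-\lceil D\rceil)$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_k)$. Then $D\le n-k\le9D$.

Let $w=\Lambda^{-1/2}g/(\chi^2_{n-k})^{1/2}$, with $g\sim N(0,I_k)$ independent of the denominator. Its density is proportional to $(1+w^\top\Lambda w)^{-n/2}$, and $E\|w\|^2=\tr\Lambda^{-1}/(n-k-2)\le64/s$. Under both priors take
$$\Sigma=(\Lambda^{-1}+ww^\top)^{-1}\oplus\diag(\lambda_{k+1},\dots,\lambda_N).$$
This matrix is at most $\diag(\lambda)$ and differs from it by rank at most one. Let $\bU_1$ consist of the first $k$ columns of $\bU$. The likelihood of $w$ is proportional to $(1+w^\top\Lambda w)^{n/2}\exp(-\|\bU_1w\|^2/2)$. Hence $w$ given $\bU$ is exactly $N\{0,(\bU_1^\top\bU_1)^{-1}\}$.

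Take $b=0$ under the first prior and $b=(\sqrt\delta\,w,0)$ under the second. Given $\bU$, the vector $\bT$ is $N\{0,(1+\delta)I\}$ in the first case and $N(0,I+\delta P_1)$ in the second, where $P_1$ is the projection on the columns of $\bU_1$ (zero if $k=0$). The Kullback--Leibler divergence is
$$\frac{n-k}2\{\delta-\log(1+\delta)\}\le\frac{9c^2}4 .$$
Finally replace $b$ by zero whenever $\|b\|>1$. This event has probability at most $64\delta/s\le64c$. Pinsker's inequality completes the proof. \done

\medskip
The second construction needs some notation. Let $g_i$ be independent $N(0,I_n)$ and $G_i=g_ig_i^\top-I$. For a finite index set $S$, let $G_S$ be the average over all orderings of the product of the $G_i$, $i\in S$. For a random matrix write $\nn\cA^2=E\|\cA\|_F^2$. The $G_i$ are independent and centered, so the $G_S$ are orthogonal for this norm.

\head{Lemma A4} {\it Let $\alpha$ be a complex array supported on $m$-tuples of distinct indices, and let $\alpha^{\rm sym}$ be its average over permutations of the $m$ positions. Then
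$$\Big\|\sum\alpha(i_1,\dots,i_m)\,G_{\{i_1,\dots,i_m\}}\Big\|_{L^2}^2\le n\prod_{l=1}^m(n+2l-1)\ \sum|\alpha^{\rm sym}(i_1,\dots,i_m)|^2 .$$}

\noindent{\it Proof.} Let $B=m!\,G_{\{1,\dots,m\}}$ and $b_m=\nn B^2$, with $b_0=n$. By orthogonality, the left side equals $(b_m/m!)\sum|\alpha^{\rm sym}|^2$. It suffices to prove $b_m\le m(n+2m-1)b_{m-1}$.

Write $B=\sum_iG_iB_i$, where $B_i$ is the sum of all ordered products of the other $m-1$ matrices. We have $E(G_i)_{ab}(G_i)_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$. Thus $EG_i^2=(n+1)I$ and $\nn{G_iB_i}^2=(n+1)b_{m-1}$.

For $i\ne j$, condition on all the matrices except $G_i$ and $G_j$. Then $B_i=\sum_{a,b}(G_j)_{ab}F^{ab}$ and $B_j=\sum_{a,b}(G_i)_{ab}F^{ab}$, for the same matrices $F^{ab}=F^{ba}$. The conditional mean of $\tr\{(G_iB_i)^\top G_jB_j\}$ is
$$4\sum_{a,b,c,k}F^{ab}_{ck}F^{ac}_{bk}\le4\sum_{a,b}\|F^{ab}\|_F^2,$$
and the right side is twice the conditional mean of $\|B_i\|_F^2$. Summing over $i$ and $j$ gives $b_m\le\{m(n+1)+2m(m-1)\}b_{m-1}$. \done

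\medskip
For a real symmetric $n\times n$ matrix $\Theta$ and real $t$, put
$$f_t=(I-2\ii t\Theta)^{-1}-I .$$
These matrices are symmetric and commute. For a combination $\cA=\sum_Sa_SG_S$ with constant coefficients, define its {\it symbol} to be $\widehat\cA=\sum_Sa_S\prod_{i\in S}f_{\lambda_i}$. The next lemma is the main step. It expresses the effect of a direction of variance $t$ through the other directions, at a cost of order $\sqrt D$.

\head{Lemma A5} {\it Suppose that $H^2\ge6$ and $r\le r_n$. There are combinations $\cM_t$ and $\cR_t$ of the $G_S$, $S\subset\{1,\dots,N-r\}$, whose coefficients are real polynomials in $t$, such that $\cM_0=0$ and
\begin{equation}\label{symbol}
f_t=\widehat\cM_t+f_t\widehat\cR_t\qquad\mbox{for all real $t$ and all }\Theta .
\end{equation}
For complex $|t|\le s/2$, they satisfy $\nn{\cM_t}^2\le CD$ and $\nn{\cR_t}^2\le C/n$.}

\medskip\noindent{\it Proof.} By Lemma~A1(c), $N>n$. Sums over $i$ run over the indices $i\le N-r$ with $\lambda_i>0$.

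{\it Step 1: interpolation.} A direct calculation gives $f_t=(t/\lambda_i)f_{\lambda_i}+(t/\lambda_i-1)f_tf_{\lambda_i}$. Iterating along distinct indices $i_1,\dots,i_J$ shows that (\ref{symbol}) holds for the pair
\begin{equation}\label{newton}
\sum_{m=1}^J\frac t{\lambda_{i_m}}\prod_{l<m}\Big(\frac t{\lambda_{i_l}}-1\Big)G_{\{i_1,\dots,i_m\}},\qquad
\prod_{l\le J}\Big(\frac t{\lambda_{i_l}}-1\Big)G_{\{i_1,\dots,i_J\}} .
\end{equation}
We define $\cM_t$ and $\cR_t$ by averaging (\ref{newton}) over a random choice of the indices. This preserves (\ref{symbol}).

{\it Step 2: the law of the indices.} Put $\epsilon=D/n\le1$ and $J=\lceil36\epsilon^{-1}\log n\rceil$. By Lemma~A1(a), $J=O(n^{1/3}\log n)$, so $J^2\le n/2$, $J\le D/32$ and $r\le D/8$. For $1\le m\le J$ let
$$u_m=s\max\Big\{\frac12,\frac1{4\sqrt{\epsilon m}}\Big\},\qquad F_m=\sum_i\frac{\lambda_i^2}{(\lambda_i+u_m)^2},\qquad\pi_m(i)=\frac{\lambda_i^2}{F_m(\lambda_i+u_m)^2}.$$
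We have $F_m\ge n-d(u_m)-r$. Lemma~A1(c) therefore gives
$$F_m\ge n(1-\sqrt{\epsilon/m})\ge\frac n2\quad\mbox{if }m<\frac1{4\epsilon},\qquad F_m\ge n\Big(1+\frac\epsilon8\Big)\quad\mbox{if }m\ge\frac1{4\epsilon}.$$
Since $\sum_{m<1/(4\epsilon)}\sqrt{\epsilon/m}\le1$ and $n+2J\le n(1+\epsilon/16)$, it follows that
\begin{equation}\label{P}
P_m:=\prod_{l\le m}\frac{n+2l-1}{F_l}\le Ce^{-\epsilon m/18},\qquad m\le J .
\end{equation}
Draw $i_m$ from $\pi_m$, independently for $m\le J$, and condition on the indices being distinct. As $\pi_m(i)\le2/n$, the conditioning event has probability at least $1-J^2/n\ge1/2$. So the law of $(i_1,\dots,i_m)$ is at most $2\pi_1\otimes\dots\otimes\pi_m$.

{\it Step 3: norms.} Let $|t|\le s/2$, and define nonnegative vectors
$$\beta_l(i)=\frac{\lambda_i}{F_l(\lambda_i+u_l)},\qquad\psi_m(i)=\frac{s\lambda_i}{2F_m(\lambda_i+u_m)^2}.$$
Then $\pi_l(i)|t/\lambda_i-1|\le\beta_l(i)$, $\pi_m(i)|t|/\lambda_i\le\psi_m(i)$ and $\|\beta_l\|^2=1/F_l$. The coefficient array of $\cR_t$ is dominated entrywise by $2\beta_1\otimes\dots\otimes\beta_J$. Lemma~A4 and (\ref{P}) give $\nn{\cR_t}^2\le4nP_J\le C/n$.

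The array of the $m$-th term of $\cM_t$ is dominated by $2\beta_1\otimes\dots\otimes\beta_{m-1}\otimes\psi_m$. The squared norm of the symmetrization of $v_1\otimes\dots\otimes v_m$ is the average of $\prod_lv_l^\top v_{\varpi(l)}$ over permutations $\varpi$. A fraction $1/m$ of the permutations fix $m$. Hence the squared norm of the symmetrized array is at most
$$4\prod_{l<m}\|\beta_l\|^2\Big\{\frac{\|\psi_m\|^2}m+\max_{l<m}\frac{(\psi_m^\top\beta_l)^2}{\|\beta_l\|^2}\Big\},$$
where the maximum is zero for $m=1$. Lemma~A1(b) and $u_m\ge s/2$ give $\sum_i\lambda_i^2/(\lambda_i+u_m)^3\le32D/s$. Since $u_l\ge u_m$ for $l<m$,
$$\|\psi_m\|^2\le\frac{8Ds}{u_mF_m^2}\le\frac{32D\sqrt{\epsilon m}}{F_m^2},\qquad\psi_m^\top\beta_l\le\frac{16D}{F_mF_l}.$$
By Lemma~A4 and $F_l\ge n/2$, the $m$-th term has squared norm at most $CDP_m(\sqrt{\epsilon/m}+\epsilon)$. Terms with different $m$ are orthogonal, so (\ref{P}) yields
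$$\nn{\cM_t}^2\le CD\sum_{m\ge1}e^{-\epsilon m/18}\big(\sqrt{\epsilon/m}+\epsilon\big)\le CD .$$
This completes the proof. \done

\head{Proof of Theorem 4.1.} If $H^2<6$, then $D^{-1/2}\ge\bar s/\sqrt6\ge\rho_n(\lambda)/\sqrt6$, and Lemma~A3 applies. Assume now that $H^2\ge6$.

{\it Step 1: a path of priors.} Put
$$r=\Big\lceil\frac{\log H}{\log(e+s)}\Big\rceil\le r_n,\qquad\bar t=\frac s{2(e+s)}\in\Big[\frac{\bar s}8,\frac{\bar s}2\Big],\qquad t_l=\frac{\bar t\,l^2}{r^2}\quad(1\le l\le r).$$
Let $L_l$ be the Lagrange weights for evaluation at zero from the nodes $t_l$:
$$L_l=\prod_{k\ne l}\frac{k^2}{k^2-l^2}=\frac{2(-1)^{l-1}(r!)^2}{(r-l)!\,(r+l)!}.$$
Then $0<|L_l|\le2$, $\sum_lL_l=1$ and $\sum_lL_lt_l^j=0$ for $1\le j<r$. Let $\delta=\delta_0\bar t/r^2$, where $\delta_0\le1/10$ is a small absolute constant. We have $\delta\ge\delta_0\rho_n(\lambda)/8$, and we show that $\delta$ is undetectable.

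For $\tau\in[0,1]$ put
$$v=1+\delta(1-\tau),\qquad\alpha_l=\{\delta(2|L_l|+\tau L_l)\}^{1/2}.$$
Let $O$ be a Haar orthogonal matrix, and take
\begin{align*}
\Sigma&=O\diag(\lambda_1,\dots,\lambda_{N-r},t_1,\dots,t_r)O^\top,\\
b&=O\big(0,\dots,0,\alpha_1/\sqrt{t_1},\dots,\alpha_r/\sqrt{t_r}\big)^\top .
\end{align*}
Then $\Sigma$ is as in $\cP_0(\lambda)$, and $\|b\|^2\le6\delta_0\sum_ll^{-2}\le1$. Two $n\times N$ matrices with the same $K$ differ by an orthogonal factor on the right. By the invariance of $O$, the law of $\bU$ given $(K,\bT)$ is thus the same for all $\tau$. It suffices to compare, at $\tau=0$ and $\tau=1$, the laws $Q_\tau$ of
$$K=\sum_{i\le N-r}\lambda_ig_ig_i^\top+\sum_{l\le r}t_l\xi_l\xi_l^\top,\qquad\bT=\sum_{l\le r}\alpha_l\xi_l+\sqrt v\,\mathbf e .$$
Here the $g_i$, $\xi_l$ and $\mathbf e$ are independent $N(0,I_n)$.

{\it Step 2: the derivative along the path.} Put $\cE=\exp\{\ii\tr(\Theta K)+\ii\omega^\top\bT\}$ and $\chi=E\cE$, where $\omega\in\mathbb R^n$. Gaussian integration shows that $\chi$ is a factor free of $\tau$ times
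$$\exp\Big[-\frac12\omega^\top\Big\{vI+\sum_l\alpha_l^2(I+f_{t_l})\Big\}\omega\Big].$$
Using $\sum_lL_l=1$ and then (\ref{symbol}), we obtain
\begin{align}
\partial_\tau\chi&=-\frac\delta2\sum_lL_l\,\omega^\top f_{t_l}\omega\,\chi\notag\\
&=-\frac\delta2\sum_lL_l\,\omega^\top\big\{\widehat\cM_{t_l}-\widehat\cR_{t_l}+(I+f_{t_l})\widehat\cR_{t_l}\big\}\omega\,\chi .\label{deriv}
\end{align}
Gaussian integration also gives
\begin{gather*}
E(G_i\cE)=f_{\lambda_i}\chi,\qquad E(\xi_l\cE)=\ii\alpha_l(I+f_{t_l})\omega\,\chi,\\
E(\mathbf e\,\cE)=\ii\sqrt v\,\omega\,\chi,\qquad E\{(\mathbf e\mathbf e^\top-I)\cE\}=-v\,\omega\omega^\top\chi .
\end{gather*}
The variable $\cE$ factorizes over the independent vectors, so the multipliers of $\chi$ multiply over distinct vectors. For any combination $\cA$ of the $G_S$ with $S\subset\{1,\dots,N-r\}$, write $\Phi(\cA)=\mathbf e^\top\cA\mathbf e-\tr\cA$. Then
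$$E\{\Phi(\cA)\cE\}=-v\,\omega^\top\widehat\cA\,\omega\,\chi,\qquad
E(\xi_l^\top\cA\mathbf e\,\cE)=-\alpha_l\sqrt v\,\omega^\top(I+f_{t_l})\widehat\cA\,\omega\,\chi .$$
Thus (\ref{deriv}) says that $\partial_\tau\chi=E(\mathcal S_\tau\cE)$, where the real random variable
$$\mathcal S_\tau=\frac\delta2\sum_lL_l\Big\{\frac{\Phi(\cM_{t_l}-\cR_{t_l})}v+\frac{\xi_l^\top\cR_{t_l}\mathbf e}{\alpha_l\sqrt v}\Big\}$$
does not depend on $(\Theta,\omega)$. A finite signed measure is determined by its Fourier transform. Hence for every Borel set $B$,
$$Q_1(B)-Q_0(B)=\int_0^1E\big[\mathcal S_\tau1\{(K,\bT)\in B\}\big]\,d\tau,$$
and the total variation distance is at most $\sup_\tau E|\mathcal S_\tau|$.

{\it Step 3: the size of the derivative.} For real $\cA$, independence gives $E\Phi(\cA)^2\le2\nn\cA^2$ and $E(\xi_l^\top\cA\mathbf e)^2=\nn\cA^2$. Since $\alpha_l^2\ge\delta|L_l|$, $v\ge1$ and $\delta\le1$,
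$$E|\mathcal S_\tau|\le\delta\Big\|\sum_lL_l\cM_{t_l}\Big\|_{L^2}+3r\max_l\nn{\cR_{t_l}} .$$
The last term is at most $Cn^{-1/2}\log n$ by Lemma~A5. By the same lemma and Cauchy's estimate, the coefficient of $t^j$ in $\cM_t$ has norm at most $C\sqrt D\,(2/s)^j$. The constant coefficient is zero, and the weights $L_l$ cancel the powers $1\le j<r$. As $2t_l/s\le(e+s)^{-1}$ and $(e+s)^r\ge H$,
$$\Big\|\sum_lL_l\cM_{t_l}\Big\|_{L^2}\le Cr\sqrt D\sum_{j\ge r}(e+s)^{-j}\le\frac{Cr\sqrt D}H=\frac{Cr}{\bar s}.$$
Therefore $E|\mathcal S_\tau|\le C\delta_0+Cn^{-1/2}\log n\le1/2$ for a small absolute $\delta_0$ and $n\ge n_0$. So $\delta$ is undetectable. \done

\head{Proof of Corollary 4.1.} The two-sided bound follows from Theorems~3.1 and~4.1.

(1) Since $\bar s\{1+\log(n\bar s^2)\}^{-2}\le\rho_n(\lambda)\le\bar s$, we have $\rho_n(\lambda)=O(n^{-1/2})$ if and only if $s=O(n^{-1/2})$. If $\sum_{j>(1-\epsilon)n}\lambda_j^2\le h^2$, then $d(u)\ge\epsilon n-h^2/u^2$, so $s^2\le(1+h^2)/(\epsilon n)$.

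Conversely, suppose that $s\le u=M/\sqrt n$ with $M\ge1$. Put $\epsilon=1/(4M^2)$ and $k=\lfloor(1-\epsilon)n\rfloor$. We may assume $N>k$. From $d(u)\ge u^{-2}$ we get $\sum_j\lambda_j^2/(\lambda_j+u)^2\le(1-4\epsilon)n$. For large $n$ this forces $\lambda_k^2/(\lambda_k+u)^2\le(1-4\epsilon)/(1-2\epsilon)$, so $\lambda_k=O(u)$. Hence $\sum_{j>k}\lambda_j^2\le n(\lambda_k+u)^2=O(1)$.

(2) If $s\le1$, then $\sum_j\lambda_j^2\le4n$. Also $H^2\ge ns^3/3$ by the proof of Lemma~A1. Treating $s\le n^{-1/6}$ and $s>n^{-1/6}$ separately gives $\rho_n(\lambda)\le C/\log^2n$. If $s>1$, then $D\asymp n$ and $s^2\asymp\sum_j\lambda_j^2/n$, so $\rho_n(\lambda)\asymp\{1+\log n/\log(e+s)\}^{-2}$. Together, the two cases show that $\rho_n(\lambda)\to0$ exactly when $\sum_j\lambda_j^2\le n^{1+o(1)}$. \done

\section*{References}
\begin{description}
\item Armstrong, T. B., Koles\'ar, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823, revised 2026.
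\item Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. {\it SIAM J. Comput.}, {\bf 41}, 1704--1721.
\item Borwein, P. and Erd\'elyi, T. (1995). {\it Polynomials and Polynomial Inequalities.} Springer.
\item Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. {\it Ann. Statist.}, {\bf 50}, 615--639.
\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. {\it Ann. Statist.}, {\bf 45}, 615--646.
\item Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
\item Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. {\it Ann. Statist.}, {\bf 52}, 2879--2912.
\item Eldan, R. (2011). An efficiency upper bound for inverse covariance estimation. arXiv:1112.0669.
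\item Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. {\it Lecture Notes in Math.}, {\bf 1317}, 84--106.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. {\it Advances in Neural Information Processing Systems}, {\bf 31}.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields}, {\bf 113}, 221--253.
\item Lin, L., Zhu, L. and Gai, Y. (2014). Inference for biased models: a quasi-instrumental variable approach. arXiv preprint, July 2014.
\item Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.
\item Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. {\it Proc. Mach. Learn. Res.}, {\bf 40}, 1683--1709.
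\item Tsigler, A. and Bartlett, P. L. (2023). Benign overfitting in ridge regression. {\it J. Mach. Learn. Res.}, {\bf 24}(123), 1--76.
\item van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. {\it Ann. Statist.}, {\bf 42}, 1166--1202.
\item Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. {\it Bernoulli}, {\bf 24}, 3683--3710.
\item Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In {\it Bayesian Inference and Decision Techniques}, 233--243. North-Holland.
\item Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\it J. R. Statist. Soc.} B, {\bf 76}, 217--242.
\end{description}

\end{document}
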